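\documentclass[11pt,oneside]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lhat}{\widehat{\Lambda}}
\newcommand{\td}{t^\dagger}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}

\title{Asymptotically and Minimax Optimal Upper Confidence Bounds for
Multi-Armed Bandits with Right-Censored Survival Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a survival bandit, the value of an arm is its survival probability at a target age, and the learner sees delayed, right-censored records. Cui and Papanicolaou recently obtained logarithmic regret for this problem with a Kaplan--Meier index, and they left optimality open. We determine both the optimal coefficient of $\ln T$ and the minimax rate, and we attain them with one policy. The coefficient is $\sum_k\Delta_k/I_k$, where $I_k$ is an explicit transform of the at-risk function of arm $k$. The minimax rate is $\sqrt{KT/g}$, up to an additive delay term, where $g$ is the probability that censoring does not precede the target age. The policy has no tuning parameter and needs no knowledge of the horizon, the censoring or the delays. Its analysis uses a tilted Kaplan--Meier product that is a reverse supermartingale in the sample size. When $g=0$, a variant still attains the optimal coefficient, but we prove that no policy can then have both guarantees.
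\end{abstract}

\section{Introduction}

An adaptive trial tries to give most of its patients the best treatment while it is still learning which treatment is best. When the endpoint is survival to a fixed age $\td$, the evidence arrives late, and dropout cuts many records short. The cost of learning should therefore depend on how many patients remain under observation at each age.

Cui and Papanicolaou~\cite{CP} formulate this as a $K$-armed bandit with nonparametric survival and censoring laws. Their policy combines a Kaplan--Meier (KM) index, a Greenwood bonus and a review step. Their main theorem bounds the expected regret after $T$ patients by
\begin{equation}\label{eq:CP}
 C\sum_{k\ne k^*}\frac{V_k}{\Delta_k}\ln T+C_{\rm rem}\ln T .
\end{equation}
Here $\Delta_k$ is the gap of arm $k$ and $V_k$ is its asymptotic KM variance. If $p$ is their lower bound on the probability of being at risk at $\td$, the constant in their proof satisfies $C\ge5120\,p^{-3}$. The second coefficient $C_{\rm rem}$ grows with the delays.

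This bound leaves two questions. What is the smallest achievable coefficient of $\ln T$? How does censoring affect the minimax regret? The second is posed in the conclusion of~\cite{CP}. This paper answers both.

\subsection{Related work}

Instance-dependent lower bounds go back to Lai and Robbins~\cite{LR} and, for general models, to Burnetas and Katehakis~\cite{BK}. The $\sqrt{KT}$ lower bound is due to Auer et al.~\cite{ACFS}. We apply their change-of-measure arguments to a family of hazard perturbations.

\paragraph{Censored bandits}
Abernethy, Amin and Zhu~\cite{AAZ} use KM estimates in threshold bandits. Wu and Wager~\cite{WW} and Xu, Lu and Song~\cite{XLS} work under proportional hazards. Wang et al.~\cite{Wang} allocate patients to estimate a survival effect efficiently, which is a different objective from regret. For the nonparametric problem, \eqref{eq:CP} is the best bound that we know of.

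\paragraph{Optimal index policies}
For bounded, directly observed rewards, empirical likelihood gives asymptotically optimal policies~\cite{HT,Cappe}. Recent work treats other reward classes and continuous risk functionals~\cite{PA,Evalues,Chang}. To our knowledge these results do not cover censored records. The exploration level $\ln(t/(Kn))$ comes from MOSS and its anytime version~\cite{AB,DP}. M\'enard and Garivier~\cite{MG} and Garivier et al.~\cite{GHMS} use such levels to combine asymptotic and minimax optimality for mean rewards, and we follow their plan. Our treatment of delays draws on Joulani et al.~\cite{JGS} and on the quantile bounds of Lancewicki et al.~\cite{LSKM}.

\paragraph{Likelihood and martingale approaches}
Our index inverts the Poisson likelihood ratio of Murphy~\cite{Murphy}, a variant of the statistic of Thomas and Grunkemeier~\cite{TG}. It can also be read as a Chernoff bound for the beta product of Fay, Brittain and Proschan~\cite{FBP}. Reverse supermartingales entered KM theory with the strong law of Stute and Wang~\cite{SW}. Manole and Ramdas~\cite{MR} use reverse submartingales to obtain time-uniform bounds for convex functionals. We carry the Stute--Wang idea over to the likelihood ratio.

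\subsection{Contributions}

Our main result is Theorem~\ref{thm:main}, on a policy that we call \textbf{KM-KL-UCB}. On every instance of the model of~\cite{CP},
\[
 \lim_{T\to\infty}\frac{\E[\cR(T)]}{\ln T}=\sum_{k:\Delta_k>0}\frac{\Delta_k}{I_k},
\]
where
\[
 I_k=\sup_{a>0}\left\{\int_0^{\td}\pi_k(u)\ln\Bigl(1+\frac a{\pi_k(u)}\Bigr)d\Lambda_k(u)+a\ln\mu_*\right\}.
\]
Here $\pi_k$ is the at-risk probability of arm $k$, $\Lambda_k$ is its cumulative hazard, and $\mu_*$ is the best survival probability. No policy with subpolynomial regret throughout the model has a smaller coefficient on any instance (Theorem~\ref{thm:lower}). In our finite-time bound, the delays contribute only a term independent of $T$. We also allow tied failure times, several optimal arms and arbitrary delay laws.

The same policy has regret $O(\sqrt{KT/g})$ plus the delay term, with no logarithmic factor. Theorem~\ref{thm:minimax} gives a matching lower bound for every censoring law with $g>0$. Theorem~\ref{thm:nopos} describes what remains possible when $g=0$.

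\subsection{Organization}
Section~\ref{sec:conc} defines the index and states the concentration inequalities. Section~\ref{sec:bandit} presents the policy and the regret bounds. Section~\ref{sec:examples} evaluates the optimal coefficient in examples, and Section~\ref{sec:conclusion} lists open questions. The longer proofs are in the Supplementary Materials.

\section{KM-KL-UCB and concentration inequalities}\label{sec:conc}

\subsection{Survival analysis preliminaries}

An \emph{arm law} $P$ specifies a survival time $\tau>0$ and a censoring time $C\ge0$. Put $S(u)=\Prob(\tau>u)$, $H=-\ln S$ and
\[
 \mu=S(\td),\qquad h=H(\td),\qquad g=\Prob(C\ge\td),\qquad p=\mu g .
\]
The \emph{record} through the target age consists of $X=\tau\wedge C\wedge\td$ and $\delta=\one\{\tau\le C\wedge\td\}$. The \emph{full record} is $(\tau\wedge C,\one\{\tau\le C\})$. We write $\KL(P,P')$ for the Kullback--Leibler divergence between the laws of full records.

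\subsubsection{Regularity assumptions}

\begin{assumption}\textbf{(Independent censoring)}\label{ass:ind}
The variables $\tau$ and $C$ are independent, and $\mu>0$.
\end{assumption}

We measure age on the hazard scale. Write $\tau=\inf\{u:H(u)\ge\zeta\}$, where $\zeta$ is standard exponential and independent of $C$. Then $\tau\le u$ exactly when $\zeta\le H(u)$. The at-risk function on this scale is
\[
 y(v)=e^{-v}\,\Prob\bigl(H(C\wedge\td)\ge v\bigr)\ \ge\ ge^{-v}\ \ge\ p,\qquad 0\le v\le h .
\]

\begin{assumption}\textbf{(Identifiability)}\label{ass:id}
$y(v)>0$ for all $v<h$.
\end{assumption}

Both assumptions are in force throughout. The second holds whenever $g>0$. Set
\[
 W=\int_0^h\frac{dv}{y(v)},\qquad V=\mu^2W .
\]
For continuous $S$ we have $H=\Lambda$, and the substitution $v=\Lambda(u)$ turns $y(v)$ into $\pi(u)=\Prob(X\ge u)$. In that case $V$ is the asymptotic KM variance in~\eqref{eq:CP}, and $p=\pi(\td)$.

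\subsubsection{The information function}

\begin{definition}\textbf{(Information and tilted laws)}
For $a>0$ and $0\le h'<h$, let
\[
 \phi(a)=\int_0^h y\ln\Bigl(1+\frac ay\Bigr)dv,\qquad
 \psi(a)=ah-\phi(a),\qquad
 I(h')=\sup_{a>0}\{\phi(a)-ah'\}.
\]
The \emph{tilted law} $P^a$ keeps the law of $C$ and the map $\zeta\mapsto\tau$. It gives $\zeta$ the hazard rate $y/(y+a)$ on $[0,h)$ and the rate $1$ afterwards.
\end{definition}

Tilting preserves both assumptions, the value of $g$, and absolute continuity of $\tau$.

\begin{lemma}\textbf{(Properties of the information function)}\label{lem:info}
Let $h>0$.
\begin{enumerate}
\item[(a)] $\psi'(a)=\int_0^h\frac{a}{y+a}\,dv$ and $0<a\psi'(a)/2\le\psi(a)\le a^2W/2$.
\item[(b)] The survival probability of $P^a$ at $\td$ is $e^{-\phi'(a)}$, and
$\KL(P,P^a)\le\phi(a)-a\phi'(a)\le\psi(a)$.
\item[(c)] For $0<h'<h$, the supremum defining $I(h')$ is attained at the unique $a$ with $\phi'(a)=h'$. The function $I$ is positive and continuous on $(0,h)$, and $I(0)=\infty$.
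\end{enumerate}
\end{lemma}
The proof is in Section~\ref{app:counting}.

\subsubsection{The tilted Kaplan--Meier product}

Take the first $n$ terms of an i.i.d.\ sequence of records. Sort them by $X$, placing failures before censorings at ties, and let $\delta_{(i)}$ be the indicator in position $i$.

\begin{definition}\textbf{(Tilted product and hazard bound)}
For $\lambda>0$ and $x\ge0$, let
\[
 \Pi_n(\lambda)=\prod_{i=1}^n\Bigl(1+\frac{\lambda\,\delta_{(i)}}{n-i+1}\Bigr),\qquad
 \Phi_n=\ln\Pi_n,\qquad
 \ell_n(x)=\sup_{\lambda>0}\frac{\Phi_n(\lambda)-x}{\lambda}.
\]
\end{definition}

The same product at $\lambda=-1$ is the KM estimator. The function $\Phi_n$ is nondecreasing and concave, with $\Phi_n(0)=0$. Its slope at zero is $\Lhat_n=\sum_i\delta_{(i)}/(n-i+1)$, the Nelson--Aalen estimator with ties split. Thus $0\le\ell_n(x)\le\Lhat_n$, and $\ell_n$ is nonincreasing in $x$. We use $\ell_n(x)$ as a lower confidence bound for $h$. Computing it is a concave maximization in the single variable $1/\lambda$.

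\subsection{Concentration inequalities uniform in the sample size}

\subsubsection{Reverse-time structure}

The usual survival martingales run in age for a fixed cohort. A bandit also needs control as the cohort grows, and a union bound over $n$ is too costly for the minimax rate. The next lemma avoids it. Let $\cG_n$ be generated by the unordered collection of the first $n$ records and by all later records. These $\sigma$-fields decrease with $n$.

\begin{lemma}\textbf{(Deleting one record)}\label{lem:reverse}
Put $\Pi_0=1$ and $\Lhat_0=0$. Let $\xi_n$ be the last indicator $\delta_{(n)}$ in the cohort of size $n$. For $n\ge1$ and $\lambda>0$,
\[
 \E[\Pi_{n-1}(\lambda)\mid\cG_n]\le\Pi_n(\lambda),\qquad
 \E[\Lhat_{n-1}\mid\cG_n]=\Lhat_n-\frac{\xi_n}n .
\]
\end{lemma}
\begin{proof}
By exchangeability, each conditional expectation is an average over the $n$ ways of deleting one record from the sorted list.

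Let $\Pi$ be the product of a sorted list of length $n$, and let $\Sigma$ be the sum of its $n$ deleted products. We show by induction that $\Sigma\le n\Pi$. For $n=1$ this says $1\le\Pi$. For $n\ge2$, let $\Pi'$ and $\Sigma'$ refer to the list without its first entry. Then
\[
 \Sigma=\Pi'+\Bigl(1+\frac{\lambda\delta_{(1)}}{n-1}\Bigr)\Sigma'
 \le(n+\lambda\delta_{(1)})\Pi'=n\Pi .
\]

For the second claim, consider a failure with risk count $r=n-i+1$. It contributes $1/r$ when one of the $n-r$ earlier records is deleted, and $1/(r-1)$ when one of the $r-1$ later records is deleted. Its total contribution is $n/r-\one\{r=1\}$.
\end{proof}

\subsubsection{Main concentration theorem}

Let $E_1(z)=\int_z^\infty e^{-w}\,dw/w$. This function is decreasing, and $\int_0^\infty E_1(z)\,dz=1$.

\begin{theorem}\textbf{(Maximal inequalities for the tilted product)}\label{thm:conc}
Let $x\ge0$ and $a,b,\epsilon,r>0$, and let $m\ge1$ be an integer. Then
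\begin{align}
 \Prob\bigl(\exists n:\ \ell_n(x)>h+\epsilon\bigr)&\le(1+h/\epsilon)\,e^{-x},\label{eq:mix}\\
 \Prob\bigl(\exists n,\ \exists\lambda\ge b:\ \Phi_n(\lambda)>\lambda(h+\epsilon)+x\bigr)&\le(x+2)\,e^{1-x}E_1(b\epsilon/2),\label{eq:large}\\
 \E\sup_{n\ge m}(\Lhat_n-h)_+^2&\le72\,W/m.\label{eq:NA}
\end{align}
If $h>0$, then also
\begin{equation}\label{eq:lowdev}
 \Prob\bigl(\exists n\ge m:\ \Phi_n(ma)\le m\phi(a)-r\bigr)\le2\exp\Bigl(-\frac{r^2}{120\,m\psi(a)}\Bigr).
\end{equation}
Inequality~\eqref{eq:lowdev} and Lemma~\ref{lem:info}(a) remain true when $\phi$, $\psi$ and $W$ are \emph{truncated}, that is, defined with some $\bar h\in(0,h]$ in place of $h$.
\end{theorem}
Section~\ref{app:conc} gives the proof. None of the four inequalities requires $p>0$ or a minimum sample size.

\section{The survival bandit model and KM-KL-UCB algorithm}\label{sec:bandit}

\paragraph{Notation for the bandit setting}
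A subscript $k$ marks the quantities of arm $k$. Fix an optimal arm $k^*$ and mark its quantities with $*$. Let $\Delta_k=\mu_*-\mu_k$. For $\Delta_k>0$ write $I_k=I_k(h_*)$, with $1/\infty=0$. Sums with a factor $\Delta_k$ run over the suboptimal arms. The letter $c$ denotes a universal constant.

\subsection{Survival bandit model}

There are $K\ge2$ arms. In round $j$ the learner assigns a new patient to an arm $A_j$, using the reports through round $j-1$. The patient's survival and censoring times are drawn afresh from the law of that arm. Reporting starts after a delay $D\in\{1,2,\dots\}$, and from then on all accrued follow-up is visible. The delays are i.i.d.\ within each arm. They are independent across arms, and independent of the records and of the learner's randomization. The regret is
\[
 \cR(T)=\sum_k\Delta_kN_k(T),\qquad N_k(T)=\sum_{j\le T}\one\{A_j=k\}.
\]
The model of~\cite{CP} is the special case with absolutely continuous survival times, geometric delays, a unique optimal arm and $\min_kg_k>0$.

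A record \emph{matures} $L=\max\{D,\lceil\td\rceil\}$ rounds after enrollment. By then $(X,\delta)$ is known. Let $L_k$ denote a generic lag of arm $k$, and let $n_k(t)$ be the number of its records that have matured by round $t$.

\subsection{The KM-KL-UCB algorithm}

Write $\ln_+u=\max\{\ln u,0\}$ and $f(u)=\ln_+u+3\ln(1+\ln_+u)$. This function is nondecreasing, and $f(u)\le4\ln_+u\le2u$.

\begin{definition}\textbf{(KM-KL-UCB)}
Let $\ell_{k,n}$ be computed from the first $n$ records of arm $k$ to mature, with ties ordered by enrollment. In round $t+1$, choose an arm that maximizes
\begin{equation}\label{eq:index}
 U_k(t)=\exp\Bigl\{-\ell_{k,n}\Bigl(f\Bigl(\frac t{Kn}\Bigr)\Bigr)\Bigr\},\qquad n=n_k(t).
\end{equation}
Set $U_k(t)=1$ if $n_k(t)=0$. Break ties by fewest pulls and then by arm order.
\end{definition}

Before a record matures, it affects neither the decisions nor any maturation time. The process therefore has the same law if each record is drawn at the moment it matures. In the upper bounds we may thus regard the mature records of each arm as an initial segment of an i.i.d.\ sequence that is independent of all lags.

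\subsection{Concentration with random sample sizes}

The amount by which the index of the optimal arm fails to be optimistic is controlled by
\[
 Z_t=\sup_{n\ge1}\Bigl(\ell_{k^*,n}\bigl(f(t/(Kn))\bigr)-h_*\Bigr)_+\quad(t\ge1),\qquad Z_0=0 .
\]
This variable involves neither the allocation nor the delays.

\begin{theorem}\textbf{(Optimism of the index)}\label{thm:optimism}
\begin{enumerate}
\item[(a)] $\E Z_t\le90\sqrt{W_*K/t}$ for every $t\ge1$.
\item[(b)] If $p_*>0$ and $0<\epsilon\le1$, then $\sum_{t\ge1}\Prob(Z_t>\epsilon)\le cK/(p_*\epsilon)^2$.
\end{enumerate}
\end{theorem}
The proof, in Section~\ref{app:optimism}, treats large values of $\lambda$ by~\eqref{eq:large} and small values through the Nelson--Aalen estimator.

\subsection{Regret analysis}

\subsubsection{Lower bounds}

These bounds apply to all policies, including those that use partial follow-up. They hold even if each full record is revealed at enrollment. Both are proved in Section~\ref{app:lower}.

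\begin{theorem}\textbf{(Instance-dependent lower bound)}\label{thm:lower}
Fix an instance. Suppose a policy has $\E[\cR(T)]=o(T^\beta)$ for all $\beta>0$ on this instance, and on each instance obtained by tilting one suboptimal arm so that it becomes the unique best arm. Then
\[
 \liminf_{T\to\infty}\frac{\E[N_k(T)]}{\ln T}\ge\frac1{I_k}\qquad\text{whenever }\Delta_k>0 .
\]
\end{theorem}

\begin{theorem}\textbf{(Minimax lower bound)}\label{thm:minimax}
Fix $T\ge1$ and any policy.
\begin{enumerate}
\item[(a)] Let $P$ have $h>0$ and $p>0$, and put $a=\sqrt{K/(4WT)}$. On one of the $K$ instances in which one arm has law $P^a$ and the others have law $P$,
\[
 \E[\cR(T)]\ge\min\bigl\{\sqrt{VKT}/16,\ \mu pWT/8\bigr\}.
\]
\item[(b)] Give all arms the same known censoring law, with $g>0$. There are absolutely continuous survival laws for which
$\E[\cR(T)]\ge\frac1{64}\min\{T,\sqrt{KT/g}\}$.
\end{enumerate}
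\end{theorem}

\subsubsection{Regret of KM-KL-UCB}

Fix $T$. For each suboptimal arm $k$ fix a tolerance $\epsilon_k>0$, and define
\[
 \nu_k=\inf\bigl\{m\ge1:\ \ell_{k,n}\bigl(f(T/(Kn))\bigr)>h_*+\epsilon_k\text{ for all }n\ge m\bigr\}.
\]

\begin{lemma}\textbf{(Decomposition of expected pulls)}\label{lem:decomp}
For every integer $l$ with $\Prob(L_k\le l)>0$,
\[
 \E[N_k(T)]\le\sum_{t=1}^{T-1}\Prob(A_{t+1}=k,\ Z_t>\epsilon_k)
 +\min\Bigl\{\E\nu_k+\E L_k,\ \frac{\E\nu_k}{\Prob(L_k\le l)}+l\Bigr\}.
\]
\end{lemma}
\begin{proof}
Suppose that $t<T$, $A_{t+1}=k$ and $Z_t\le\epsilon_k$. Then $U_k(t)\ge U_{k^*}(t)\ge e^{-h_*-\epsilon_k}$. Monotonicity of $\ell_{k,n}$ and $f$ gives $n_k(t)<\nu_k$.

Let $m=N_k(t)$, and let $L_{k,i}$ be the lag of the $i$th patient on arm $k$. For $i\le m$, that patient was enrolled by round $t-(m-i)$. Hence
\[
 B_m:=\sum_{i=1}^m\one\{L_{k,i}\le m-i\}\le n_k(t)<\nu_k .
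\]
Each $m$ occurs at no more than one pull of arm $k$. The expected number of these pulls is therefore at most $\sum_{m\ge0}\Prob(B_m<\nu_k)$. Recall that $\nu_k$ is independent of the lags.

The variable $m-B_m$ is stochastically dominated by $Q=\sum_{j\ge0}\one\{L'_j>j\}$, where the $L'_j$ are independent copies of $L_k$, independent of $\nu_k$. Since $\E Q=\E L_k$, the sum is at most $\sum_{m\ge0}\Prob(m<\nu_k+Q)=\E\nu_k+\E L_k$.

For the other bound, let $\sigma$ be the index of the $\nu_k$th lag that is at most $l$. Then $B_m\ge\nu_k$ for all $m\ge\sigma+l$, and $\E\sigma=\E\nu_k/\Prob(L_k\le l)$.
\end{proof}

\begin{lemma}\textbf{(Bound on exploration steps)}\label{lem:explore}
Suppose that $a,\theta,m_0>0$ satisfy
\[
 m_0\bigl(\phi_k(a)-a(h_*+\epsilon_k)-\theta\bigr)\ge f\bigl(T/(Km_0)\bigr).
\]
Then $\E\nu_k\le m_0+1+240\,\psi_k(a)/\theta^2$. The functions $\phi_k$ and $\psi_k$ may be truncated.
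\end{lemma}
\begin{proof}
Let $m\ge m_0$ be an integer and put $\kappa=\theta^2/(120\psi_k(a))$. By~\eqref{eq:lowdev}, outside an event of probability at most $2e^{-\kappa m}$, every $n\ge m$ satisfies
\[
 \Phi_{k,n}(ma)>m(\phi_k(a)-\theta)\ge ma(h_*+\epsilon_k)+f\bigl(T/(Kn)\bigr).
\]
This implies $\nu_k\le m$. Summing the tail probabilities gives $\E\nu_k\le\lceil m_0\rceil+2/\kappa$.
\end{proof}

For the gap-free bound, put
\[
 \bar h_k=\min\{h_k,h_*+1\},\qquad
 \bar W_k=\int_0^{\bar h_k}\frac{dv}{y_k(v)},\qquad
 \bar V=\mu_*^2\max_k\bar W_k .
\]
From $\bar W_k\le W_k$ and $y_k(v)\ge g_ke^{-v}$ we obtain
\begin{equation}\label{eq:Vbar}
 \bar V\le\max_k\,(\mu_*/\mu_k)^2V_k,\qquad \bar V\le\frac{e\,\mu_*}{\min_kg_k}.
\end{equation}

\begin{theorem}\textbf{(Optimal regret of KM-KL-UCB)}\label{thm:main}
The policy~\eqref{eq:index} has the following properties.
\begin{enumerate}
\item[(i)] Suppose $p_*>0$. For each suboptimal arm choose $a_k>0$ with $J_k:=\phi_k(a_k)-a_kh_*>0$. If $\mu_*<1$, one may take $J_k=I_k$. Put $\rho=\min\{1,\min_kJ_k/a_k\}$. For all $T\ge1$ and $0<\eta<1$,
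\begin{equation}\label{eq:finite}
 \E[\cR(T)]\le\frac{f(T)}{1-\eta}\sum_k\frac{\Delta_k}{J_k}
 +\frac c{\eta^2}\Bigl(\sum_k\frac{\Delta_k\psi_k(a_k)}{J_k^2}+\frac K{p_*^2\rho^2}\Bigr)
 +\sum_k\Delta_k(\E L_k+2).
\end{equation}
\item[(ii)] Suppose $\min_kg_k>0$. For arbitrary delay laws, even with infinite means,
\[
 \lim_{T\to\infty}\frac{\E[\cR(T)]}{\ln T}=\sum_k\frac{\Delta_k}{I_k}.
\]
\item[(iii)] On every instance and for all $T\ge1$,
\[
 \E[\cR(T)]\le c\sqrt{\bar VKT}+\sum_k\Delta_k(\E L_k+1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $\epsilon_k=\eta\rho/2$ for every $k$. Multiply Lemma~\ref{lem:decomp} by $\Delta_k\le1$ and sum over $k$. By Theorem~\ref{thm:optimism}(b), the terms involving $Z_t$ total at most $cK/(p_*\eta\rho)^2$. In Lemma~\ref{lem:explore} take
\[
 a=a_k,\qquad\theta=\frac{\eta J_k}2,\qquad m_0=1+\frac{f(T)}{(1-\eta)J_k}.
\]
Its hypothesis holds because $a_k\epsilon_k\le\eta J_k/2$. We obtain
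\begin{equation}\label{eq:nu}
 \E\nu_k\le\frac{f(T)}{(1-\eta)J_k}+2+\frac{960\,\psi_k(a_k)}{\eta^2J_k^2},
\end{equation}
and~\eqref{eq:finite} follows.

(ii) Repeat the argument with the second term of the minimum in Lemma~\ref{lem:decomp}. Since $f(T)/\ln T\to1$,
\[
 \limsup_{T\to\infty}\frac{\E[\cR(T)]}{\ln T}\le\sum_k\frac{\Delta_k}{(1-\eta)J_k\,\Prob(L_k\le l)} .
\]
Let $l\to\infty$, $\eta\to0$ and $J_k\to I_k$. The resulting finite bound holds on every instance with $\min_kg_k>0$, and this class is closed under tilting. Theorem~\ref{thm:lower} therefore applies and gives the matching lower limit.

(iii) We may assume $\bar V<\infty$. Let $d_k=\bar h_k-h_*$, so that $\Delta_k\le\mu_*d_k$. Arms with $\mu_*d_k\le\sqrt{\bar VK/T}$ contribute at most $\sqrt{\bar VKT}$ in total. For the other arms take $\epsilon_k=d_k/2$. When $Z_t>\epsilon_k$ we have $\Delta_k\le2\mu_*Z_t$. By Theorem~\ref{thm:optimism}(a), the terms involving $Z_t$ total at most
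\[
 2\mu_*\sum_{t=1}^{T-1}\E Z_t\le360\sqrt{\bar VKT}.
\]
Apply Lemma~\ref{lem:explore}, truncated at $\bar h_k$, with
\[
 a=\frac{d_k}{2\bar W_k},\qquad\theta=\frac{d_k^2}{16\bar W_k},\qquad m_0=\sqrt{\frac{2T}{K\theta}} .
\]
Lemma~\ref{lem:info}(a) gives $\psi_k(a)\le2\theta$. Hence $\phi_k(a)-a(h_*+\epsilon_k)=4\theta-\psi_k(a)\ge2\theta$. The hypothesis now follows from $m_0\theta=2T/(Km_0)$ and $f(u)\le2u$. Thus
\[
 \Delta_k\E\nu_k\le\Delta_k+\mu_*\sqrt{\frac{32\bar W_kT}K}+\frac{7680\,\mu_*^2\bar W_k}{\mu_*d_k}
 \le\Delta_k+7686\sqrt{\frac{\bar VT}K}.
\]
Sum over $k$ and apply Lemma~\ref{lem:decomp}.
\end{proof}

\begin{remark}\textbf{(Comparison with KM-UCB \cite{CP})}\label{rem:compare}
Suppose $W_k<\infty$ and choose $a_k=(h_k-h_*)/W_k$. Lemma~\ref{lem:info}(a) and $\ln(1+z)\ge z/(1+z/2)$ give
\begin{equation}\label{eq:quadratic}
 \frac{\Delta_k}{I_k}\le\frac{\Delta_k}{J_k}\le\frac{2\Delta_kW_k}{(h_k-h_*)^2}
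 \le\frac{2V_k}{\Delta_k}\Bigl(1+\frac{\Delta_k}{2\mu_k}\Bigr)^2 .
\end{equation}
For small gaps, the factor $C\ge5120p^{-3}$ in~\eqref{eq:CP} is thus replaced by about $2$, and the term $C_{\rm rem}\ln T$ disappears. If $\mu_*<1$ and the delays have finite means, the choice $\eta=(\ln T)^{-1/3}$ in~\eqref{eq:finite} gives the optimal leading term plus $O((\ln T)^{2/3})$.
\end{remark}

\begin{remark}\textbf{(Sharpness of the gap-free bound)}
By~\eqref{eq:Vbar} and Theorem~\ref{thm:minimax}(b), the minimax regret under any common censoring law with $g>0$ has order $\min\{T,\sqrt{KT/g}\}$ once $T\ge gK\max_k(\E L_k+1)^2$. The variance factor is also sharp near every law $P$ with $h,p>0$. Tilting does not increase $W$, and it multiplies $\mu$ by at most $e^{aW}$. So for $T\ge K\max\{W,1/(4p^2W)\}$, the instances of Theorem~\ref{thm:minimax}(a) have $\bar V\le eV$ and force regret $\sqrt{VKT}/16$.
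\end{remark}

\subsubsection{Regret without positivity}

Theorem~\ref{thm:main}(i) requires that some patients on the best arm can be followed to the target age. The next result identifies the role of this condition.

\begin{theorem}\textbf{(Vanishing follow-up at the target age)}\label{thm:nopos}
\begin{enumerate}
\item[(a)] Replace $f(t/(Kn))$ by $f(t)$ in~\eqref{eq:index}. The limit in Theorem~\ref{thm:main}(ii) then holds on every instance satisfying Assumptions~\ref{ass:ind} and~\ref{ass:id}, even if $g_k=0$ and $V_k=\infty$.
\item[(b)] Let $K=2$ and fix the delay laws. Suppose that a policy has $\E[\cR(T)]\le c_0\sqrt{T/\min_kg_k}$ for some constant $c_0$, all $T$, and all instances with absolutely continuous survival laws and $\min_kg_k>0$. Then there is an instance satisfying both assumptions on which
\[
 \limsup_{T\to\infty}\frac{\ln\E[\cR(T)]}{\ln T}=1 .
\]
\end{enumerate}
\end{theorem}
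The proof is in Section~\ref{app:nopos}.

\section{Examples}\label{sec:examples}

\paragraph{Dropout at enrollment}
Let $C=\infty$ with probability $g$ and $C=0$ otherwise. Then $y(v)=ge^{-v}$ for $v>0$, and $e^{-\phi'(a)}=(g\mu+a)/(g+a)$. Substitution gives $I_k=g_k\kl(\mu_k,\mu_*)$, where $\kl$ is the Bernoulli divergence. For $g_k=1$ this is the Lai--Robbins constant.

\paragraph{The simulation model of \cite{CP}}
The hazard rates are $0.12$, $0.15$ and $0.162$, the censoring rate is $0.18$, and $\td=5$. For the two suboptimal arms, $(\Delta_k,\,h_k-h_*,\,W_k)$ is approximately $(0.0764,\,0.15,\,1.912)$ and $(0.1040,\,0.21,\,2.145)$. By~\eqref{eq:quadratic}, the optimal coefficient is below $23.2$. Here $p\le e^{-1.71}$, so the coefficient of $\ln T$ in~\eqref{eq:CP} exceeds $8\times10^6$. This compares the two guarantees only. We have not simulated either policy.

\paragraph{Infinite variance}
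Let $\tau$ be exponential and let $C$ be uniform on $[0,\td]$. Then $y(v)=e^{-v}(1-v/h)$, so $g=0$ and $V=\infty$. A bound of the form~\eqref{eq:CP} gives no information. Nevertheless $I_k>0$, and Theorem~\ref{thm:nopos}(a) gives logarithmic regret with the optimal coefficient.

\section{Conclusion}\label{sec:conclusion}

The long-run cost of exploring an arm of a survival bandit is $(\Delta_k/I_k)\ln T$, and the minimax regret has order $\sqrt{KT/g}$ at large horizons. KM-KL-UCB attains both. It uses only mature records, so partial follow-up cannot improve the leading term, although it may matter in short trials.

We have not optimized the universal constants, which are large. The delay term can be of order $K\max_k\E L_k$, and we do not claim that its dependence on $K$ is optimal. The exact second-order term of the regret also remains open.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
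\begin{center}{\Large Supplementary Materials}\end{center}

\section{Counting Process Formulation}\label{app:counting}

For $0\le v\le h$, define
\[
 Y_n(v)=\sum_{i\le n}\one\{\zeta_i\wedge H(C_i\wedge\td)\ge v\},\qquad
 F_n(v)=\sum_{i\le n}\delta_i\one\{\zeta_i\le v\}.
\]
The count $Y_n(v)$ is binomial with parameters $n$ and $y(v)$. A failure $i$ precedes a censored record $j$ in the sorted list exactly when $\zeta_i\le H(C_j\wedge\td)$. Failures at distinct ages are ordered as their values of $\zeta$, and the order among tied failures does not affect $\Pi_n$. Hence, almost surely,
\[
 \Phi_n(\lambda)=\int_0^h\ln(1+\lambda/Y_n)\,dF_n,\qquad\Lhat_n=\int_0^h\frac{dF_n}{Y_n}.
\]
Integrands of stochastic integrals are set to zero where $Y_n=0$.

The process $F_n$ is a counting process with intensity $Y_n$, so $M_n=F_n-\int_0^\cdot Y_n\,dv$ is a martingale. We use two standard facts~\cite[Chapter~II]{ABGK}. For every bounded predictable process $\vartheta$,
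\begin{gather}
 \E\Bigl(\int_0^h\vartheta\,dM_n\Bigr)^2=\E\int_0^h\vartheta^2Y_n\,dv,\label{eq:iso}\\
 \E\exp\Bigl\{\int_0^h\vartheta\,dF_n-\int_0^h(e^\vartheta-1)Y_n\,dv\Bigr\}\le1.\label{eq:expm}
\end{gather}
The choice $\vartheta=\ln(1+\lambda/Y_n)$ in~\eqref{eq:expm} gives
\begin{equation}\label{eq:mean}
 \E\,\Pi_n(\lambda)\le e^{\lambda h}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
(a) With $z=a/y$ we have $\psi(a)=\int_0^hy\,(z-\ln(1+z))\,dv\le a^2W/2$. Differentiation gives the formula for $\psi'$. This derivative is positive and concave in $a$, so $\psi'(sa)\ge s\psi'(a)$ for $0<s\le1$. Integrating over $s$ gives $\psi(a)\ge a\psi'(a)/2$. The argument is the same after truncation.

(b) The cumulative hazard of $\zeta$ at $h$ under $P^a$ is $\int_0^hy/(y+a)\,dv=\phi'(a)$. Under both laws, the full record is the same function of $(C,\ \zeta\wedge H(C),\ \one\{\zeta\le H(C)\})$. The log-likelihood ratio of $P$ to $P^a$ for this triple is
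\[
 \int_0^h\ln(1+a/y)\,dF_1-\int_0^h\frac{a}{y+a}\,Y_1\,dv .
\]
Its mean under $P$ is $\phi(a)-a\phi'(a)=a\psi'(a)-\psi(a)$. Apply data processing and part~(a).

(c) By Assumption~\ref{ass:id}, $\phi'$ decreases continuously and strictly from $h$ to $0$. This gives the maximizer and positivity. The function $I$ is finite and convex on $(0,h)$, hence continuous there. Finally, $\phi(a)\to\infty$ as $a\to\infty$.
\end{proof}

\section{Proof of the Main Concentration Theorem}\label{app:conc}

\paragraph{Upper deviations.}
For a probability measure $\omega$ on $(0,\infty)$, let $R_n=\int\Pi_n(\lambda)e^{-\lambda h}\,\omega(d\lambda)$. By Lemma~\ref{lem:reverse} and~\eqref{eq:mean}, the sequence $R_N,R_{N-1},\dots,R_0$ is a nonnegative supermartingale with initial mean at most one. Ville's inequality and $N\to\infty$ give
\begin{equation}\label{eq:ville}
 \Prob(\exists n:\ R_n>s)\le1/s,\qquad s>0 .
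\end{equation}

For~\eqref{eq:mix}, take $\omega(d\lambda)=\epsilon e^{-\epsilon\lambda}d\lambda$. If $\Phi_n(\lambda_0)>\lambda_0(h+\epsilon)+x$ for some $\lambda_0$, monotonicity of $\Pi_n$ gives
\[
 R_n\ge\Pi_n(\lambda_0)\int_{\lambda_0}^\infty\epsilon e^{-\lambda(h+\epsilon)}d\lambda>\frac{\epsilon\,e^x}{h+\epsilon}.
\]
Now apply~\eqref{eq:ville}.

For~\eqref{eq:large}, let $q=(x+2)/(x+1)\le2$ and $\lambda_i=bq^i$ for $i\ge0$. Suppose the event occurs at some $\lambda\in[\lambda_i,q\lambda_i]$. By concavity,
\[
 \Phi_n(\lambda_i)\ge\frac{\lambda_i}\lambda\Phi_n(\lambda)>\lambda_i(h+\epsilon)+\frac xq\ge\lambda_i(h+\epsilon)+x-1 .
\]
By~\eqref{eq:ville} with a point mass, this has probability at most $e^{1-x-\lambda_i\epsilon}$. Moreover,
\[
 e^{-\lambda_i\epsilon}\ln q\le\int_{\lambda_i\epsilon/q}^{\lambda_i\epsilon}\frac{e^{-w}}w\,dw,\qquad\ln q\ge\frac1{x+2}.
\]
Summing over $i$ proves~\eqref{eq:large}.

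\paragraph{The Nelson--Aalen maximal inequality.}
We may assume $W<\infty$. The binomial law satisfies $\E[1/(Y_n+1)]\le1/(ny)$. Hence both $\E[\one\{Y_n>0\}/Y_n]$ and $\Prob(Y_n=1)$ are at most $2/(ny)$. Since $\Lhat_n-h\le\int_0^hY_n^{-1}dM_n$, identity~\eqref{eq:iso} gives $\|(\Lhat_n-h)_+\|_2\le\sqrt{2W/n}$. Also
\[
 \E\xi_n^2=\E\int_0^h\one\{Y_n=1\}\,dF_n=\int_0^h\Prob(Y_n=1)\,dv\le\frac{2W}n .
\]
Put $\Gamma_n=\sum_{j>n}\xi_j/j$. Minkowski's inequality gives $\|\Gamma_n\|_2\le2\sqrt{2W/n}$. The variable $\Gamma_{n-1}$ is $\cG_n$-measurable, so Lemma~\ref{lem:reverse} shows that $\Lhat_n+\Gamma_n$ is a reverse martingale. Thus $(\Lhat_n+\Gamma_n-h)_+$ is a reverse submartingale that dominates $(\Lhat_n-h)_+$. Its $L^2$ norm at $n=m$ is at most $3\sqrt{2W/m}$. Doob's $L^2$ inequality proves~\eqref{eq:NA}.

\paragraph{Lower deviations.}
We prove the truncated version, so integrals without limits run over $[0,\bar h)$. Write $\lambda=ma$, $Y=Y_m$, $\bar Y=my$, $\psi=\psi(a)$ and $\gamma(w)=\ln(1+\lambda/w)$. The function $\gamma(w)$ decreases and $w\gamma(w)$ increases. Hence $\gamma^\circ=\gamma(Y\vee\bar Y)$ satisfies
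\[
 \Phi_m(\lambda)\ge\int\gamma^\circ\,dF_m,\qquad Y\gamma^\circ\ge(Y\wedge\bar Y)\,\gamma(\bar Y).
\]
Since $m\phi(a)=\int\bar Y\gamma(\bar Y)\,dv$, we get $m\phi(a)-\Phi_m(\lambda)\le\Xi_1+\Xi_2$, where
\[
 \Xi_1=-\int\gamma^\circ\,dM_m,\qquad\Xi_2=\int(\bar Y-Y)_+\,\gamma(\bar Y)\,dv .
\]

Consider $\Xi_1$ first. With $w=Y\vee\bar Y$, the inequality $\gamma^2/2\le e^\gamma-1-\gamma$ gives
\[
 Y(\gamma^\circ)^2\le w\gamma(w)^2\le2\bigl(\lambda-w\gamma(w)\bigr)\le2\bigl(\lambda-\bar Y\gamma(\bar Y)\bigr).
\]
The right side integrates to $2m\psi$. Apply~\eqref{eq:expm} with $\vartheta=-s\gamma^\circ$ on $[0,\bar h)$, and use $e^{-z}-1+z\le z^2/2$ for $z\ge0$. This yields
\begin{equation}\label{eq:Xi1}
 \E e^{s\Xi_1}\le e^{s^2m\psi},\qquad s\ge0 .
\end{equation}

For $\Xi_2$, put $z=a/y$, $\beta=\sqrt y\,\ln(1+z)$ and $\mathcal B(v)=\int_0^v\beta$. We claim that $\mathcal B(\bar h)^2\le28\psi$. The function $\ln z(v)-v$ is nondecreasing. The image of Lebesgue measure under $\ln z$ is therefore dominated by Lebesgue measure. Consequently,
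\[
 \mathcal B(v)\le\sqrt a\int_0^{z(v)}\frac{\ln(1+w)}{w^{3/2}}\,dw
 \le2\sqrt a\,\min\{\sqrt{z(v)},\pi\}\le7\sqrt{\frac{az(v)}{1+z(v)}} .
\]
The inequality $\ln(1+z)\le z/\sqrt{1+z}$ gives $\beta\le\sqrt{az/(1+z)}$. By Lemma~\ref{lem:info}(a),
\[
 \mathcal B(\bar h)^2=2\int\mathcal B\beta\,dv\le14\,a\psi'(a)\le28\psi,
\]
as claimed. Now let $\chi=(\bar Y-Y)/\sqrt{\bar Y}$. The binomial moment generating function gives $\E e^{s\chi}\le e^{s^2/2}$ for $s\ge0$, so $\E e^{s\chi_+}\le2e^{s^2/2}$. We have $\Xi_2=\sqrt m\int\chi_+\beta\,dv$. Jensen's inequality for the probability measure $\beta\,dv/\mathcal B(\bar h)$ gives
\begin{equation}\label{eq:Xi2}
 \E e^{s\Xi_2}\le2e^{s^2m\mathcal B(\bar h)^2/2}\le2e^{14s^2m\psi}.
\end{equation}

By Cauchy--Schwarz, \eqref{eq:Xi1} and~\eqref{eq:Xi2} imply
\[
 \E\,\Pi_m(\lambda)^{-s}\le2\exp\{-sm\phi(a)+30s^2m\psi\}.
\]
The map $w\mapsto w^{-s}$ is convex and decreasing. By Lemma~\ref{lem:reverse}, $\Pi_n(\lambda)^{-s}$ is therefore a reverse submartingale. Doob's maximal inequality bounds the probability in~\eqref{eq:lowdev} by $2\exp(-sr+30s^2m\psi)$. Take $s=r/(60m\psi)$. \qed

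\section{Proof of Theorem~\ref{thm:optimism}}\label{app:optimism}

We drop the subscript of the optimal arm.

\paragraph{Part (a).}
We may assume $0<W<\infty$. Put $s=t/K$. Inequality~\eqref{eq:NA} also holds for real $m>0$, by rounding up. Since $\ell_n\le\Lhat_n$, the sample sizes $n\ge s/e$ contribute at most $\sqrt{72eW/s}$ to $\E Z_t$.

For $j\ge1$ let $m_j=se^{-j-1}$ and $x_j=j+3\ln(1+j)\ge2$. On the block $m_j\le n<em_j$ we have $f(s/n)\ge x_j$. Split the supremum defining $\ell_n(x_j)$ at a point $b>0$.

Integrating~\eqref{eq:large} over $\epsilon>0$ shows that the values $\lambda\ge b$ contribute at most $4x_je^{1-x_j}/b$. For $\lambda<b$,
\[
 \frac{\Phi_n(\lambda)-x_j}\lambda-h\le\Lhat_n-h-\frac{x_j}b\le\frac b{4x_j}(\Lhat_n-h)_+^2 .
\]
By~\eqref{eq:NA}, these values contribute at most $18bW/(m_jx_j)$. With the best choice of $b$, the block contributes at most
\[
 2\sqrt{72\,e^{1-x_j}W/m_j}=2e\sqrt{72}\,(1+j)^{-3/2}\sqrt{W/s}.
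\]
Finally, $\sum_{j\ge1}(1+j)^{-3/2}<1.62$ and $\sqrt{72e}+3.24\,e\sqrt{72}<90$.

\paragraph{Part (b).}
Put $a=p^2\epsilon/2048$. For $m\in\{1,2,4,\dots\}$ let $b=ma$ and $x=f(t/(2Km))$. Let $\mathcal A_{t,m}$ be the event in~\eqref{eq:large} with these values of $b$ and $x$, and with $\epsilon/2$ in place of $\epsilon$.

If $Z_t>\epsilon$, there are such an $m$, an $n\in[m,2m)$ and a $\lambda>0$ with $\Phi_n(\lambda)>\lambda(h+\epsilon)+x$. There are three cases.

\begin{enumerate}
\item If $\lambda\ge b$, then $\mathcal A_{t,m}$ occurs.

\item Suppose $\lambda<b$ and $Y_m(h)\ge mp/2$. Then $\Lhat_n>h+\epsilon+x/b$, and every failure in cohort $n$ has risk count at least $mp/2$. The inequality $\ln(1+z)\ge z/(1+z/2)$ gives
\[
 \Phi_n(2b)\ge\frac{2b\Lhat_n}{1+2a/p}>\frac{2b(h+\epsilon)+2x}{1+p\epsilon/1024}\ge2b\Bigl(h+\frac\epsilon2\Bigr)+x .
\]
The last step uses $p(h+1)\le e^{-h}(h+1)\le1$. Again $\mathcal A_{t,m}$ occurs.

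\item Suppose $\lambda<b$ and $Y_m(h)<mp/2$. By the Chernoff bound, this has probability at most $e^{-mp/8}$. Since $\ln(1+z)\le\sqrt z$,
\[
 x<\Phi_n(b)\le\sum_{i\le n}\sqrt{b/i}\le2\sqrt{2mb}\le mp/16 .
\]
This case is therefore possible only for $t<2Kme^{mp/16}$.
\end{enumerate}

The function $(f+2)e^{-f}$ is nonincreasing, and its integral over $(0,\infty)$ is $17/4$. Hence~\eqref{eq:large} gives $\sum_t\Prob(\mathcal A_{t,m})\le24Km\,E_1(ma\epsilon/4)$. For a nonincreasing $G\ge0$, the sum of $mG(m)$ over powers of two is at most $2\int_0^\infty G$. We conclude that
\begin{align*}
 \sum_{t\ge1}\Prob(Z_t>\epsilon)
 &\le\sum_m\bigl(24Km\,E_1(ma\epsilon/4)+2Kme^{-mp/16}\bigr)\\
 &\le\frac{192K}{a\epsilon}+\frac{64K}p\le\frac{4\cdot10^5K}{p^2\epsilon^2}.
\end{align*}
This proves the theorem. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

A learner who sees full records immediately can simulate the delays, so it suffices to consider such a learner. We use the following inequality of Garivier, M\'enard and Stoltz~\cite{GMS}. For two instances $(P_k)$ and $(P_k')$, and any $[0,1]$-valued function $Z$ of the history through round $T$,
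\begin{equation}\label{eq:fund}
 \sum_k\E[N_k(T)]\,\KL(P_k,P_k')\ge\kl(\E Z,\E'Z).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $h_*=0$, then $I_k=\infty$ and there is nothing to prove. Otherwise take $0<h'<h_*$, and replace $P_k$ by $P_k^a$ with $\phi_k'(a)=h'$. By Lemma~\ref{lem:info}, arm $k$ becomes the unique best arm and $\KL(P_k,P_k^a)\le I_k(h')$.

Let $Z=N_k(T)/T$. The hypothesis gives $\E Z\to0$ and $1-\E'Z=o(T^{\beta-1})$ for every $\beta>0$. Since $\kl(u,u')\ge(1-u)\ln\frac1{1-u'}-\ln2$, inequality~\eqref{eq:fund} gives $\liminf\E[N_k(T)]/\ln T\ge1/I_k(h')$. Let $h'\uparrow h_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(a) By Lemma~\ref{lem:info}, $\KL(P,P^a)\le a^2W/2=K/(8T)$. Let $\E_0$ refer to the instance in which all arms have law $P$, and let $\E_k$ refer to the instance in which arm $k$ is tilted. By~\eqref{eq:fund} and Pinsker's inequality,
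\[
 \frac{\E_k[N_k(T)]}T\le\frac{\E_0[N_k(T)]}T+\sqrt{\frac{K\,\E_0[N_k(T)]}{16T}} .
\]
The average of the right side over $k$ is at most $1/K+1/4\le3/4$. In one of the instances, suboptimal arms therefore receive at least $T/4$ pulls in expectation. Since $y\ge p$, their gap is
\[
 \mu\bigl(e^{\psi'(a)}-1\bigr)\ge\mu\psi'(a)\ge\frac{\mu aW}{1+a/p}\ge\frac{\mu W}2\min\{a,p\}.
\]
Multiplying by $T/4$ gives the claim.

(b) By left continuity, there is $u_0\in(0,\td)$ with $\Prob(C\ge u_0)\le2g$. Choose an absolutely continuous survival law with $S(u_0)=1$ and $S(\td)=1/2$. Then $y(v)\le2ge^{-v}$ for $v>0$, so $W\ge1/(2g)$. Hence $V\ge1/(8g)$ and $\mu pW\ge1/8$. Apply part~(a).
\end{proof}

\section{Proof of Theorem~\ref{thm:nopos}}\label{app:nopos}

\paragraph{Part (a).}
Define $Z_t$ with level $f(t)$ and $\nu_k$ with level $f(T)$. The proofs of Lemmas~\ref{lem:decomp} and~\ref{lem:explore} still apply, with $f(T)$ on the right side of the hypothesis of Lemma~\ref{lem:explore}. Thus~\eqref{eq:nu} holds. By~\eqref{eq:mix},
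\[
 \sum_{t\ge1}\Prob(Z_t>\epsilon)\le\Bigl(1+\frac{h_*}\epsilon\Bigr)\sum_{t\ge1}\frac1{t(1+\ln t)^3}\le\frac32\Bigl(1+\frac{h_*}\epsilon\Bigr).
\]
Use this in place of Theorem~\ref{thm:optimism}(b) in the proof of Theorem~\ref{thm:main}(ii). Theorem~\ref{thm:lower} applies because tilting preserves both assumptions.

\paragraph{Part (b).}
For $j\ge0$ let $u_j=(1-2^{-j})\td$ and $q_j=2^{-j^2}$. We first define a base instance. Arm~2 is uncensored, with an absolutely continuous survival law and $\mu_2=1/2$. On arm~1, the censoring time takes values in $\{u_j\}$, with $\Prob(C\ge u_j)=q_j$. For $j\ge1$, its hazard rate is constant on $(u_{j-1},u_j]$ with integral $w_j=2^{-j-2}$. Both assumptions hold. Since $\mu_1=e^{-1/4}$, arm~2 has gap greater than $1/4$.

Fix an integer $n_0\ge\max\{1,(24c_0)^2\}$, and put $w=2+\ln n_0$ and $T_j=n_0/q_j$. For $j\ge1$, define an alternative instance by two changes to arm~1. Replace $w_j$ by $w$, and replace $C$ by $\td$ whenever $C\ge u_j$. Write $\Prob_j$ and $\E_j$ for this instance. It has $\min_kg_k=q_j$, and arm~1 has gap at least $1/2-e^{-2}>1/3$. The hypothesis on the policy gives
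\[
 \E_j[N_1(T_j)]\le3c_0T_j/\sqrt{n_0}\le T_j/8 .
\]

Call a record of arm~1 \emph{long} if $X>u_{j-1}$. This requires $C\ge u_j$. Among the first $T_j$ patients, the expected number of long records under $\Prob_j$ is at most $n_0$. The expected number of long records that are not failures in $(u_{j-1},u_j]$ is at most $n_0e^{-w}<1/4$. Let $\mathcal E_j$ be the event that $N_1(T_j)\le T_j/2$, that there are at most $4n_0$ long records, and that all of them are failures in $(u_{j-1},u_j]$. Three applications of Markov's inequality give $\Prob_j(\mathcal E_j)\ge1/4$.

The record laws of the two instances agree on records that are not long. Consider a failure at relative position $s\in(0,1]$ in $(u_{j-1},u_j]$. Its likelihood ratio, of the base instance to the alternative, is
\[
 \frac{w_je^{-w_js}}{we^{-ws}}\ge\frac{w_j}w .
\]
In the base instance, $\mathcal E_j$ therefore has probability at least $\frac14(w_j/w)^{4n_0}$. On this event arm~2 receives at least $T_j/2$ pulls. Hence
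\[
 \E[\cR(T_j)]\ge\frac{T_j}{32}\Bigl(\frac{2^{-j-2}}w\Bigr)^{4n_0}.
\]
Since $\ln T_j\sim j^2\ln2$, the right side is $T_j^{1-o(1)}$. \qed

\end{document}
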